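\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}\newcommand{\cR}{\mathcal R}\newcommand{\cW}{\mathcal W}
\newcommand{\bL}{\mathbb L}\newcommand{\bU}{\mathbb U}\newcommand{\bV}{\mathbb V}
\newcommand{\hS}{\widehat\Sigma}\newcommand{\eps}{\varepsilon}
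\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Diag}{Diag}\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\tr}{tr}

\title{Spectrally Accelerated Majorized ADMM with Optimal KKT Complexity for All Constraint and Majorization Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two-block linearly constrained convex composite optimization, Halpern acceleration of the majorized alternating direction method of multipliers (ADMM) gives an $\mathcal O(1/k)$ Karush--Kuhn--Tucker (KKT) residual. We improve this bound and determine the optimal complexity, up to absolute constants, for all constraint operators $A,B$, all majorization operators, and all accuracies. Reaching residual $\eps$ from distance $R$ takes $\Theta(1+\sum_j\log^+(\kappa_jR/\eps))$ steps, where $\kappa_j=\alpha_j/j+\lambda_j/j^2$. Here $\alpha_j^2$ are the eigenvalues of the parallel sum of $AA^*$ and $BB^*$, and $\lambda_j$ are those of the majorization operator on the feasible directions. The upper bound is attained by majorized ADMM steps started from centers of inscribed ellipsoids. It gives the rate $\mathcal O(\|\alpha\|_1/k^2+\|\lambda\|_1/k^3)$, and a dimension-dependent linear rate without any error bound. The lower bound covers all deterministic methods, with arbitrary adaptive penalties and proximal terms.
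\end{abstract}

\noindent\textbf{Keywords.} majorized ADMM, KKT residual, parallel sum, inscribed ellipsoid, oracle complexity

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020).} 90C25, 90C60, 65K05, 68Q25

\section{Introduction}

We determine how fast a majorized alternating direction method of multipliers (ADMM) can solve
\begin{equation}\label{model}
\min_{y\in\mathbb Y,\,z\in\mathbb Z}\ p(y)+f(y)+q(z)+g(z)\quad\text{s.t.}\quad Ay+Bz=c\in\mathbb X .
\end{equation}
The three spaces are Euclidean and finite-dimensional, $A$ and $B$ are linear, $p$ and $q$ are closed proper convex, and $f$ and $g$ are differentiable and convex. Write $u=(y,z)$ and $F(u)=f(y)+g(z)$. A self-adjoint operator $\hS=\Diag(\hS_f,\hS_g)\succeq0$ is given with
\begin{equation}\label{maj}
F(u)\le F(u')+\ip{\nabla F(u')}{u-u'}+\tfrac12\|u-u'\|_{\hS}^2\qquad\text{for all }u,u'.
\end{equation}
The Karush--Kuhn--Tucker (KKT) residual of $w=(y,z,x)$ is $\dist(0,\cR(w))$, where
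\[
\cR(w)=\bigl(\partial p(y)+\nabla f(y)+A^*x,\ \ \partial q(z)+\nabla g(z)+B^*x,\ \ c-Ay-Bz\bigr).
\]

Nonergodic $\mathcal O(1/k)$ bounds for this residual have been obtained from the Halpern iteration, whose sharp analysis is due to Lieder \cite{Lie}. Sun \emph{et al.} \cite{Sun} treated semiproximal ADMM. Zhang, Liu, and Zhang \cite[Theorem 4.2 and Corollary 4.4]{ZLZ} extended the approach to majorized ADMM with indefinite proximal terms. They bound the KKT residual after $k+1$ steps by
\begin{equation}\label{old}
\frac{2(1+2\beta)\|\mathcal M\|^{1/2}}{\rho(k+1)}\,\|w^0-w^*\|_{\mathcal M},\qquad 0<\beta\le1,\quad 0<\rho\le2-\beta,
\end{equation}
where $w^*$ is a KKT point. Under their block-matrix condition, the preconditioner satisfies $\|\mathcal M\|\ge\max\{2\|A\|,\|\hS\|/2\}$. They do not give a lower bound for the KKT residual. Chen \emph{et al.} \cite{Chen} show that Halpern acceleration is exactly minimax for linear programs, among linear-span methods built on a fixed linearized ADMM map, when $\|A\|$ is prescribed and the dimension is free. Accelerated linearized ADMM \cite{OCLP,LL} and the lower bounds in \cite{OX,WS} concern objective error or feasibility, and are also worst-case statements in high dimension.

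Finer information about the data has been used in related settings. Xu \cite{Xu} and Fomin and Gasnikov \cite{FG} apply cutting planes to a low-dimensional dual block. Karmarkar \emph{et al.} \cite{KOS} bound the matrix-vector complexity of bilinear games through the Frobenius norm. For objective values, acceleration has been combined with centers of localization sets in \cite{MBGM,Log}, and dimension-sensitive guarantees appear in \cite{Gla,All}. These works do not identify the KKT complexity of \eqref{model} for given $A$, $B$, and $\hS$.

We show that this complexity depends only on how the operators act on the feasible directions
\[
\bL=\{(y,z):Ay+Bz=0\}.
\]
Let $\alpha_1\ge\alpha_2\ge\cdots$ be the singular values of the map $(y,z)\mapsto Ay$ on $\bL$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the form $\|\cdot\|_{\hS}^2$ on $\bL$. Extend both sequences by zeros and put
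\begin{equation}\label{K}
\kappa_j=\frac{\alpha_j}{j}+\frac{\lambda_j}{j^2},\qquad \cK(\mu)=\sum_{j\ge1}\log^+\frac{\kappa_j}{\mu}.
\end{equation}
The $\alpha_j^2$ are the eigenvalues of the parallel sum $AA^*(AA^*+BB^*)^\dagger BB^*$ of Anderson and Duffin \cite{AD}. Each $\alpha_j$ is at most the $j$th singular value of $A$ and that of $B$, and it can be far smaller than both. For example, $A=\Diag(I,tI)$ and $B=\Diag(tI,I)$ give $\alpha_1\le t$.

We make three contributions. First, we construct an accelerated majorized ADMM that reaches residual $\eps$ from distance $R$ in $\mathcal O(1+\cK(\eps/R))$ steps, assuming only that a KKT point exists (Theorem~\ref{thm:upper}). Second, a version that knows neither $R$ nor the horizon has, after $k$ steps, a residual at most an absolute constant times
\[
R\,\min\Bigl\{\frac{\alpha_1}{k}+\frac{\lambda_1}{k^2},\ \ \frac{\|\alpha\|_2}{k^{3/2}}+\frac{\|\lambda\|_2}{k^{5/2}},\ \ \frac{\|\alpha\|_1}{k^2}+\frac{\|\lambda\|_1}{k^3},\ \ \kappa_12^{-k/(C\dim\bL)}\Bigr\}
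\]
(Corollary~\ref{cor:any}). The corresponding order in \eqref{old} is $\|\mathcal M\|R/k$. Third, for every choice of $A$, $B$, $\hS$, $R$, and $\eps$, no deterministic method improves on $1+\cK(\eps/R)$ by more than an absolute factor (Theorem~\ref{thm:main}). These results count subproblem solves and evaluations of the smooth terms. Unlike Halpern averaging, our method stores past cuts and solves auxiliary convex programs between steps.

The upper bound builds on the inscribed-ellipsoid method \cite{TKE,Kha}, accelerated level methods \cite{Lan}, and recursive regularization \cite{AZ,LOZ}. Its main difficulty is that restarting the localization after each change of regularization would cost an extra logarithm. We avoid this by transporting the cuts. The main difficulty in the lower bound is that subproblems with arbitrary proximal terms reveal global information about $p$ and $q$. We handle this with an adversary that hides a point and a separating hyperplane at the same time.

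Section~2 interprets a majorized ADMM step as a cutting plane. Section~3 studies the centers from which the steps start. Section~4 gives the algorithm and its rates, Section~5 proves the lower bounds, and Section~6 concludes.

\noindent\textbf{Notations.} Let $\bU=\mathbb Y\times\mathbb Z$, $G(u)=p(y)+q(z)$, $\cA u=Ay+Bz$, and $r(u)=\cA u-c$. With $\cA^\dagger$ the Moore--Penrose inverse, $\Pi=I-\cA^\dagger\cA$ is the orthogonal projector onto $\bL$. We write $\|e\|_H^2=\ip e{He}$ and $\log^+t=\max\{0,\log_2t\}$. The closed unit ball is $\mathbf B$. The letter $C$ denotes absolute constants that may change from line to line.

\section{A Cutting-Plane Reformulation of the Majorized ADMM}

In this section we show that an ADMM step yields an affine minorant of a regularized augmented Lagrangian, with an error controlled by \eqref{K}. The following assumption is in force throughout.

\begin{assumption}\label{ass}
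The set $\Omega^*=\{w:0\in\cR(w)\}$ is nonempty.
\end{assumption}

Fix $w^0=(u^0,x^0)$ and let $R_0=\dist(w^0,\Omega^*)$. For $\mu>0$, define
\begin{equation}\label{ops}
\begin{aligned}
\Gamma_\mu&=\hS+2\mu^{-1}\Diag(A^*A,B^*B),&\cQ_\mu&=(\cA^\dagger)^*\Gamma_\mu\cA^\dagger,\\
\cG_\mu&=\mu I+\cA^*\cQ_\mu\cA,&\cH_\mu&=\hS+\mu I+\Diag(A^*\cQ_\mu A,0).
\end{aligned}
\end{equation}
The operator $\cQ_\mu$ will be the penalty; scalar penalties are discussed in Remark~\ref{rem}. Since $\|\cA e\|_{\cQ_\mu}^2=\|(I-\Pi)e\|_{\Gamma_\mu}^2\ge\mu^{-1}\|\cA e\|^2$ and $\frac12\cQ_\mu\preceq\cQ_{2\mu}\preceq\cQ_\mu$, we have
\begin{gather}
\mu^2\|e\|^2+\|\cA e\|^2\le\mu\|e\|_{\cG_\mu}^2,\label{graph}\\
\tfrac12\cG_\mu\preceq\cG_{2\mu}\preceq2\cG_\mu,\qquad\tfrac12\cH_\mu\preceq\cH_{2\mu}.\label{double}
\end{gather}
Given $a\in\bU$, $b\in\mathbb X$, and $\tau\in\mathbb R$, let
\begin{equation}\label{P}
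P(u)=G(u)+F_\mu(u)+\ip b{r(u)}+\tfrac12\|r(u)\|_{\cQ_\mu}^2,\qquad F_\mu(u)=F(u)+\tfrac\mu2\|u-a\|^2+\tau .
\end{equation}
This function has a unique minimizer $u^\circ$. Its minimum $P^\circ$ satisfies
\begin{equation}\label{growth}
P(u)-P^\circ\ge\tfrac12\|u-u^\circ\|_{\cG_\mu}^2 .
\end{equation}

An \emph{ADMM step} for $P$ takes $\bar u\in\operatorname{dom}G$, $v=(v_y,v_z)\in\bU$, and $\theta\in(0,1]$. With $\hat u=(1-\theta)\bar u+\theta v$, $\gamma=\nabla F_\mu(\hat u)$, and $x=b+(1-\theta)\cQ_\mu r(\bar u)$, it computes
\begin{subequations}\label{step}
\begin{align}
\tilde z&=\arg\min_z\bigl\{q(z)+\ip{\gamma_z+B^*x}z+\tfrac\theta2\|r(v_y,z)\|_{\cQ_\mu}^2+\tfrac\theta2\|z-v_z\|_{\hS_g+\mu I}^2\bigr\},\\
\tilde x&=x+\theta\cQ_\mu r(v_y,\tilde z),\\
\tilde y&=\arg\min_y\bigl\{p(y)+\ip{\gamma_y+A^*x}y+\tfrac\theta2\|r(y,\tilde z)\|_{\cQ_\mu}^2+\tfrac\theta2\|y-v_y\|_{\hS_f+\mu I}^2\bigr\}.
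\end{align}
\end{subequations}
The use of $\hat u$ follows accelerated linearized ADMM \cite{OCLP,LL}. If $\theta=1$, all terms containing $\bar u$ are omitted. Put
\begin{gather*}
\tilde u=(\tilde y,\tilde z),\qquad u^+=(1-\theta)\bar u+\theta\tilde u,\qquad\tilde r=(1-\theta)r(\bar u)+\theta r(v_y,\tilde z),\\
l(u)=F_\mu(\hat u)+\ip\gamma{u-\hat u}+\ip{\tilde x}{r(u)}-\tfrac12\|\tilde r\|_{\cQ_\mu}^2,\\
s=\theta\cH_\mu(v-\tilde u),\qquad\ell(u)=G(\tilde u)+l(\tilde u)+\ip s{u-\tilde u},\qquad\omega=\tfrac\theta2\|v-\tilde u\|_{\cH_\mu}^2 .
\end{gather*}
For $H\succ0$, we call a pair $(\ell,\omega)$ a \emph{cut} for $(P,H)$ if $\ell$ is affine, $\ell\le P$, and $\omega\ge\frac12\|\nabla\ell\|_{H^{-1}}^2$. By Young's inequality, every cut satisfies
\begin{equation}\label{margin}
\ell(u+e)-\omega\le P(u)+\tfrac12\|e\|_H^2\qquad\text{for all }u,e\in\bU .
\end{equation}

\begin{proposition}\label{prop:step}
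An ADMM step produces a cut $(\ell,\omega)$ for $(P,\theta\cH_\mu)$. Moreover, $s-\gamma-\cA^*\tilde x\in\partial G(\tilde u)$, and
\begin{equation}\label{descent}
P(u^+)\le(1-\theta)P(\bar u)+\theta\bigl(\ell(v)-\omega\bigr).
\end{equation}
\end{proposition}

\begin{proof}
The inclusion restates the optimality conditions in \eqref{step}. It says that $s\in\partial(G+l)(\tilde u)$, so $\ell\le G+l$. Since $\tilde x=b+\cQ_\mu\tilde r$,
\[
\ip b{r(u)}+\tfrac12\|r(u)\|_{\cQ_\mu}^2=\ip{\tilde x}{r(u)}-\tfrac12\|\tilde r\|_{\cQ_\mu}^2+\tfrac12\|r(u)-\tilde r\|_{\cQ_\mu}^2 .
\]
Together with convexity of $F_\mu$, this gives $G+l\le P$. The condition on $\omega$ holds with equality. Next, $u^+-\hat u=\theta(\tilde u-v)$ and $r(u^+)-\tilde r=\theta A(\tilde y-v_y)$. The same identity and \eqref{maj} therefore give
\[
P(u^+)\le(G+l)(u^+)+\theta\omega\le(1-\theta)P(\bar u)+\theta\bigl(\ell(\tilde u)+\omega\bigr).
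\]
Finally, $\ell(\tilde u)=\ell(v)-2\omega$.
\end{proof}

The spectra enter the upper bound only through the next result. It compares the metric of the step with the metric of strong convexity.

\begin{proposition}\label{prop:tail}
Let $\nu\ge\mu$ and $\kappa_n\le\nu$. There is a subspace $\bV\subseteq\bU$ of codimension at most $4(n-1)$ on which $\|e\|_{\cH_\mu}\le6n(\nu/\mu)\|e\|_{\cG_\mu}$.
\end{proposition}

\begin{proof}
Put $\chi=2n\nu/\mu\ge2$. For $e\in\bL$ we have $\|e\|_{\Gamma_\mu}^2=\|e\|_{\hS}^2+4\mu^{-1}\|Ae_y\|^2$. Hence $\bL$ has a subspace $\bL'$ of codimension at most $2(n-1)$ on which
\[
\|e\|_{\Gamma_\mu}^2\le(\lambda_n+4\alpha_n^2/\mu)\|e\|^2\le\chi^2\mu\|e\|^2 .
\]
For $e\in\bU$ write $e'=(e_y,0)$, and set $\bV=\{e:\Pi e\in\bL',\ \Pi e'\in\bL'\}$. Let $e\in\bV$ with $\|e\|_{\cG_\mu}=1$. Then
\[
\|e\|_{\Gamma_\mu}\le\|(I-\Pi)e\|_{\Gamma_\mu}+\|\Pi e\|_{\Gamma_\mu}\le1+\chi .
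\]
Since $\Gamma_\mu$ is block diagonal, $\|e'\|_{\Gamma_\mu}\le\|e\|_{\Gamma_\mu}$. Thus $\|Ae_y\|_{\cQ_\mu}=\|e'-\Pi e'\|_{\Gamma_\mu}\le1+2\chi$. It follows that $\|e\|_{\cH_\mu}^2\le(1+\chi)^2+1+(1+2\chi)^2\le9\chi^2$.
\end{proof}

We also need to locate the minimizer of the first regularized problem.

\begin{lemma}\label{lem:init}
If $a=u^0-\cA^\dagger r(u^0)$ and $b=x^0$, then $r(a)=0$ and $\|u^\circ-a\|_{\cG_\mu}\le\sqrt\mu\,R_0$.
\end{lemma}

\begin{proof}
Let $(u^*,x^*)\in\Omega^*$ be nearest to $w^0$. The point $a$ is the projection of $u^0$ onto $\{r=0\}$. Hence $e^*=u^*-a$ lies in $\bL$, and $\|e^*\|\le\|u^*-u^0\|$. Put $e=u^\circ-a$. The vectors $-\cG_\mu e-\cA^*x^0$ and $-\cA^*x^*$ are subgradients of $G+F$ at $u^\circ$ and $u^*$, respectively. Monotonicity and \eqref{graph} give
\[
\|e\|_{\cG_\mu}^2\le\mu\ip e{e^*}+\ip{\cA e}{x^*-x^0}\le\sqrt\mu\,R_0\|e\|_{\cG_\mu}.\qedhere
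\]
\end{proof}

\section{Analysis of the Inscribed-Ellipsoid Center}

We now explain how the point $v$ is chosen. Let $\cC\subseteq\bU$ be closed and convex with nonempty interior, let $o\in\bU$, and let $\cW\succ0$. Define
\begin{equation}\label{Phi}
\Phi_{o,\cW}(\cC)=\min_{\substack{v\in\bU,\ S\succ0\\ v+S^{1/2}\mathbf B\subseteq\cC}}\bigl\{\|v-o\|_{\cW}^2+\tr(\cW S)-\ln\det(\cW S)-\dim\bU\bigr\}.
\end{equation}
The last three terms equal $\sum_j\psi(\sigma_j)$, where $\sigma_j$ are the eigenvalues of $\cW S$ and $\psi(t)=t-1-\ln t\ge0$. An affine change of variables reduces to $o=0$ and $\cW=I$. In the variables $(v,S^{1/2})$, the problem then has convex constraints and a strictly convex coercive objective. Its solution is unique, and we call $v$ the \emph{center} of $\cC$. Shrinking $\cC$ cannot decrease $\Phi_{o,\cW}(\cC)$.

The first result adapts the volume estimate for inscribed ellipsoids \cite{TKE,Kha} to \eqref{Phi}.

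\begin{proposition}\label{prop:cut}
Let $\cC'\subseteq\cC$ be closed and convex with nonempty interior. If $\cC'$ does not contain the center of $\cC$, then $\Phi_{o,\cW}(\cC')\ge\Phi_{o,\cW}(\cC)+c_0$, where $c_0=2\ln(9/8)$.
\end{proposition}

\begin{proof}
Take $o=0$ and $\cW=I$. Let $(v,S)$ and $(v',S')$ solve \eqref{Phi} for $\cC$ and $\cC'$. Write $S=TT^*$ and $S'=TD^2T^*$ with $D=\Diag(d_j)\succ0$. Put $\bar v=(v+v')/2$, $h=(v'-v)/2$, and $E=TDT^*$, so that $\det E=(\det S\det S')^{1/2}$. We construct $\bar S$ with
\begin{equation}\label{three}
\bar v+\bar S^{1/2}\mathbf B\subseteq\cC,\qquad\bar S\preceq\tfrac12(S+S')+hh^*,\qquad\det\bar S\ge\tfrac98\det E .
\end{equation}

If $\min_jd_j\le1/2$, take $\bar S=T(I+D)^2T^*/4$. Each point $\bar v+T(I+D)e/2$ with $e\in\mathbf B$ is the midpoint of $v+Te$ and $v'+TDe$, so it lies in $\cC$. Also $(I+D)^2\preceq2(I+D^2)$ and $\prod_j(1+d_j)^2/(4d_j)\ge9/8$.

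If $\min_jd_j>1/2$, take $\bar S=E+hh^*$. The second condition follows from $2D\preceq I+D^2$. For $e\in\bU$, let $M=\sup_{u\in\cC}\ip e{u-\bar v}$. Then $M+\ip eh\ge\|e\|_S$ and $M-\ip eh\ge\|e\|_{S'}$. By the Cauchy--Schwarz inequality,
\[
M^2\ge\|e\|_S\|e\|_{S'}+\ip eh^2\ge\|e\|_{\bar S}^2,
\]
which proves the inclusion. Since $v\notin\cC'$, we have $\|2D^{-1}T^{-1}h\|>1$. Hence $\det\bar S/\det E=1+\|D^{-1/2}T^{-1}h\|^2\ge9/8$.

Finally, $\|\bar v\|^2+\|h\|^2=\frac12(\|v\|^2+\|v'\|^2)$. Using $(\bar v,\bar S)$ in \eqref{Phi}, we obtain from \eqref{three} that $\Phi(\cC)\le\frac12(\Phi(\cC)+\Phi(\cC'))-\ln(9/8)$.
\end{proof}

Contracting a set can raise the potential by an amount proportional to $\dim\bU$. The next result replaces the dimension by the codimension of a disc contained in the set.

\begin{proposition}\label{prop:scale}
Let $\cC,\cD$ be closed convex sets with nonempty interiors, let $\cW\preceq\cW'\preceq8\cW$, and let $1/20\le t\le1$. Suppose that $\cC$ contains both
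\[
(1-t)u_1+t\cD\qquad\text{and}\qquad u_2+\{e\in\bV:\|e\|_{\cW}\le2\},
\]
where $\bV$ is a subspace of codimension $n$. If $u_1$, $u_2$, and $o'$ lie within $\cW$-distance $\varrho$ of $o$, then
\[
\Phi_{o,\cW}(\cC)\le\Phi_{o',\cW'}(\cD)+2\varrho^2+11n .
\]
\end{proposition}

\begin{proof}
Take $\cW=I$, and let $(v',S')$ attain $\Phi_{o',\cW'}(\cD)$. Averaging the two inclusions gives $v+E\mathbf B\subseteq\cC$, where
\[
v=\tfrac12\bigl(u_2+(1-t)u_1+tv'\bigr),\qquad E=\Pi_{\bV}+\tfrac t2S'^{1/2},
\]
and $\Pi_{\bV}$ is the orthogonal projector onto $\bV$. We have $\|v-o\|\le\varrho+\frac12\|v'-o'\|$, so $\|v-o\|^2\le2\varrho^2+\|v'-o'\|_{\cW'}^2$.

Obtain $S$ from $E^2$ by lowering to $1$ all eigenvalues that exceed $1$. Then $(v,S)$ is feasible for $\cC$. List the eigenvalues $\sigma_j$ of $S$ and $\sigma_j'$ of $\cW'S'$ in increasing order. The Courant--Fischer theorem gives $\sigma_j=1$ for $j>n$, and $1\ge\sigma_j\ge\min\{1,t^2\sigma_j'/32\}$ for all $j$. For $j\le n$, therefore,
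\[
\psi(\sigma_j)\le-\ln\sigma_j\le\psi(\sigma_j')+1+\ln(32/t^2)\le\psi(\sigma_j')+11 .
\]
Summing over $j$ proves the claim.
\end{proof}

\section{Spectral Acceleration of the Majorized ADMM}

We combine the two preceding sections in a method with phases $i=-J,\dots,J$. The phases $i\le0$ solve one regularized problem to increasing accuracy. Each later phase doubles the regularization, which converts a small objective gap into a small KKT residual.

Fix $\mu,R>0$. Let $d(\nu)=\#\{j:\kappa_j>\nu\}$, and let $J$ be the least nonnegative integer with $2^J\mu\ge\kappa_1$. Set
\[
N_0=1+d(\mu),\qquad N_{-k}=N_k=\max\{1+d(2^k\mu),\,N_{k-1}/2\}\quad(1\le k\le J).
\]
With $i_+=\max\{i,0\}$, define
\begin{gather*}
\mu_i=2^{i_+}\mu,\qquad\delta_i=4^{-i}\mu R^2,\qquad\rho_i=2^{-i_+}\sqrt\mu\,R,\\
\|\cdot\|_i=\|\cdot\|_{\cG_{\mu_i}},\qquad H_i=\cH_{\mu_i}/N_i,\qquad\cW_i=1600N_i\rho_i^{-2}\cG_{\mu_i}.
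\end{gather*}
Since $N_{k-1}/2\le N_k\le N_{k-1}$ for $k\ge1$, the relations \eqref{double} give
\begin{equation}\label{slow}
H_i\preceq2H_{i+1},\qquad\cW_i\preceq\cW_{i+1}\preceq8\cW_i .
\end{equation}
Counting the pairs $(j,k)$ with $\kappa_j>2^k\mu$ shows that $J\le\sum_{k\ge0}d(2^k\mu)\le\cK(\mu/2)$. The recursion gives $\sum_{k=0}^JN_k\le2\sum_{k=0}^J(1+d(2^k\mu))$. Hence
\begin{equation}\label{sumN}
\textstyle\sum_{i=-J}^JN_i\le4+8\cK(\mu/2).
\end{equation}

Algorithm~\ref{alg} keeps a finite set $\mathcal B$ of cuts and the model $m=\max_{(\ell,\omega)\in\mathcal B}(\ell-\omega)$. If $\mathcal B$ is empty, then $m\equiv-\infty$.

\begin{algorithm}[ht]
\caption{Spectrally Accelerated Majorized ADMM}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $w^0=(u^0,x^0)$, $\mu>0$, and $R>0$.
\STATE \textbf{Step 0 (Initialization).} Set $o_{-J}=u^0-\cA^\dagger r(u^0)$. Let $P_{-J}$ be \eqref{P} with $(a,b,\tau)=(o_{-J},x^0,0)$. Take an ADMM step with $\theta=1$ and $v=o_{-J}$. Set $\bar u=\tilde u$, $U=\ell(v)-\omega$, and $\mathcal B=\emptyset$.
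\FOR{$i=-J,\dots,J$}
\WHILE{$m(u)\le U-2\delta_i$ for some $u$ with $\|u-o_i\|_i\le6\rho_i$}
\STATE \textbf{Step 1 (Centering).} Let $v$ be the center of $\cC=\{m\le U-\delta_i\}$ for $(o_i,\cW_i)$.
\STATE \textbf{Step 2 (ADMM step).} Apply \eqref{step} to $P_i$ with $\theta=1/N_i$. Add $(\ell,\omega)$ to $\mathcal B$.
\STATE \textbf{Step 3 (Test).} If $\ell(v)-\omega\le U-\delta_i$, set $\bar u=u^+$ and decrease $U$ by $\delta_i/N_i$.
\ENDWHILE
\STATE \textbf{Step 4 (Transport).} If $i<0$, set $P_{i+1}=P_i$ and $o_{i+1}=o_i$, and replace each $(\ell,\omega)\in\mathcal B$ by $(\ell,2\omega)$. If $0\le i<J$, set $o_{i+1}=\bar u$ and
\[P_{i+1}(u)=P_i(u)+\tfrac12\|u-\bar u\|_{i+1}^2-\tfrac12\|u-\bar u\|_i^2,\]
and replace each $(\ell,\omega)\in\mathcal B$ by $(\ell+\ell(\bar u)-U,\,2\omega)$.
\ENDFOR
\STATE \textbf{Step 5 (Output).} Take an ADMM step for $P_J$ with $\theta=1$ and $v=\bar u$. Put $\xi=s-\gamma-\cA^*\tilde x+\nabla F(\tilde u)$. Return $w=(\tilde u,-(\cA^\dagger)^*\xi)$ and $\eta=(\Pi\xi,-r(\tilde u))$.
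\end{algorithmic}
\end{algorithm}

Every $P_i$ has the form \eqref{P} with parameter $\mu_i$. Indeed, for $i\ge0$, Step~4 amounts to
\begin{equation}\label{anchor}
a_{i+1}=\tfrac12(a_i+\bar u),\qquad b_{i+1}=b_i+(\cQ_{\mu_i}-\cQ_{\mu_{i+1}})r(\bar u),
\end{equation}
and a change of $\tau$. Write $u_i^\circ$ and $P_i^\circ$ for the minimizer and minimum of $P_i$. By Proposition~\ref{prop:step}, the output always satisfies $\eta\in\cR(w)$.

\begin{lemma}\label{lem:inv}
Let $R\ge R_0$. Throughout phase $i$, the elements of $\mathcal B$ are cuts for $(P_i,H_i)$, and
\begin{equation}\label{inv}
P_i(\bar u)\le U\le P_i^\circ+18\delta_i,\qquad\|u_i^\circ-o_i\|_i\le6\rho_i .
\end{equation}
When the while loop ends, $U\le P_i^\circ+2\delta_i$. If $i<J$, then also $\|o_{i+1}-o_i\|_i\le8\rho_i$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:tail} with $\mu_i$ in place of $\mu$, with $\nu=2^{|i|}\mu$, and with $n=1+d(\nu)\le N_i$. Since $(\nu/\mu_i)^2=\delta_i/\rho_i^2$, we obtain subspaces $\bV_i$ such that
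\begin{equation}\label{tail}
\|e\|_{H_i}^2\le36N_i\delta_i\rho_i^{-2}\|e\|_i^2\ \ (e\in\bV_i),\qquad\operatorname{codim}\bV_i\le4N_i,\qquad\bV_J=\bU .
\end{equation}
For $i=-J$ we have $n=1$, so $\cH_\mu\preceq36\cdot4^J\cG_\mu$. Lemma~\ref{lem:init}, \eqref{descent}, and \eqref{margin} at $u^\circ_{-J}$ then give \eqref{inv} after Step~0. Steps~2 and~3 preserve the invariants by Proposition~\ref{prop:step}. When the loop ends, $U-2\delta_i<m(u_i^\circ)\le P_i^\circ$.

It remains to check Step~4. By \eqref{slow}, doubling $\omega$ preserves its required lower bound. For $i<0$, the other claims follow from $2\delta_i=8\delta_{i+1}$. For $i\ge0$, the function $h(e)=P_i(\bar u+e)-\frac12\|e\|_i^2$ is convex. Using \eqref{double},
\[
P_{i+1}(\bar u+2e)=h(2e)+2\|e\|_{i+1}^2\ge2h(e)-h(0)+\|e\|_i^2\ge2P_i(\bar u+e)-U .
\]
The transported affine function has the value $2\ell(\bar u+e)-U$ at $\bar u+2e$, so it minorizes $P_{i+1}$. The same inequality gives $U-P_{i+1}^\circ\le2(U-P_i^\circ)\le16\delta_{i+1}$. Also $P_{i+1}(\bar u)=P_i(\bar u)\le U$. Since $\delta_i=\rho_i^2$ for $i\ge0$, \eqref{growth} yields $\|\bar u-u_{i+1}^\circ\|_{i+1}\le6\rho_{i+1}$ and $\|\bar u-u_i^\circ\|_i\le2\rho_i$. This proves both distance bounds.
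\end{proof}

Because the cuts are transported, the potentials of successive phases telescope. This gives the upper bound.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds and $R\ge R_0$. Algorithm~\ref{alg} stops after at most $C_0(1+\cK(\mu/2))$ ADMM steps, where $C_0=2\cdot10^7$, and
\[
\dist(0,\cR(w))\le\|\eta\|\le52\,\mu R .
\]
\end{theorem}

\begin{proof}
We first count the steps. By \eqref{inv}, the test in Step~3 succeeds at most $18N_i$ times in phase $i$. Call the other steps \emph{null}. Write $\Phi_i=\Phi_{o_i,\cW_i}$ and $\cD=\{m\le P_i^\circ+18\delta_i\}$. Let $\cD_i^-$ and $\cD_i^+$ be this set at the start and at the end of the while loop. By \eqref{margin} and \eqref{tail},
\begin{equation}\label{disc}
\cD\supseteq u_i^\circ+\{e:\|e\|_{H_i}^2\le36\delta_i\}\supseteq u_i^\circ+\{e\in\bV_i:\|e\|_{\cW_i}\le40\}.
\end{equation}
We shall apply Proposition~\ref{prop:scale} with $\varrho=320\sqrt{N_i}$, which corresponds to the radius $8\rho_i$ in $\|\cdot\|_i$. Its error term is then at most $C_1N_i$, where $C_1=205000$.

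Consider an execution of Step~1 that follows $k$ null steps of phase $i$. The sets $\cC$ in this phase decrease and are contained in $\cD_i^-$. Each null step removes the current center. Proposition~\ref{prop:cut} thus gives $\Phi_i(\cC)\ge\Phi_i(\cD_i^-)+c_0k$. Let $u$ satisfy the condition of the while loop. Convexity of $m$ and $P_i^\circ\le U$ imply $\frac{19}{20}u+\frac1{20}\cD\subseteq\cC$. By \eqref{disc}, $\cC$ also contains a disc of radius $2$ parallel to $\bV_i$ and centered at $\frac{19}{20}u+\frac1{20}u_i^\circ$. Hence Proposition~\ref{prop:scale} gives
\[
c_0k\le\Phi_i(\cD)-\Phi_i(\cD_i^-)+C_1N_i .
\]
The first inclusion in \eqref{disc} bounds the right side throughout the phase, so the phase is finite. Its number $k_i$ of null steps satisfies
\begin{equation}\label{null}
c_0(k_i-1)\le\Phi_i(\cD_i^+)-\Phi_i(\cD_i^-)+C_1N_i .
\end{equation}

Next let $i<J$, and let $m$ and $m'$ be the models before and after Step~4. Put $u_1=u_i^\circ$ if $i<0$, and $u_1=\bar u$ otherwise. Then
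\[
m'(u)\ge2m\bigl(\tfrac12(u_1+u)\bigr)-U\qquad\text{for all }u .
\]
This is an identity for $i\ge0$, and it follows from $\ell(u_i^\circ)\le U$ for $i<0$. If $u\in\cD_{i+1}^-$, then $m'(u)\le U+18\delta_{i+1}$, so $m(\frac12(u_1+u))\le U+9\delta_{i+1}\le P_i^\circ+18\delta_i$. Thus $\frac12u_1+\frac12\cD_{i+1}^-\subseteq\cD_i^+$. Proposition~\ref{prop:scale}, together with \eqref{slow}, \eqref{disc}, and Lemma~\ref{lem:inv}, yields
\[
\Phi_i(\cD_i^+)\le\Phi_{i+1}(\cD_{i+1}^-)+C_1N_i .
\]
Since $\bV_J=\bU$, the pair $(u_J^\circ,\cW_J^{-1})$ is feasible in \eqref{Phi} for $\cD_J^+$. Hence $\Phi_J(\cD_J^+)\le C_1N_J$. Summing \eqref{null}, we find that the total number of steps is at most $2+(19+2C_1/c_0)\sum_iN_i$. The stated count follows from \eqref{sumN}.

We now bound the residual. In Step~5, \eqref{descent} gives $P_J(\tilde u)\le P_J(\bar u)-\omega$. Therefore $\omega\le2\delta_J$ and $P_J(\tilde u)\le P_J^\circ+2\delta_J$. With $\cH=\cH_{\mu_J}$ and $o_{J+1}:=\tilde u$, it follows that
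\[
\|\bar u-\tilde u\|_{\cH}\le2\rho_J,\qquad\|o_{J+1}-o_J\|_J\le8\rho_J .
\]
Let $T_i(u)=(\mu_i(u-a_i),r(u))$. Then $T_0(o_0)=0$, and \eqref{anchor} gives $T_{i+1}(o_{i+1})=T_i(o_{i+1})$ for $0\le i<J$. By \eqref{graph},
\[
\|T_J(\tilde u)\|\le\sum_{i=0}^J\sqrt{\mu_i}\,\|o_{i+1}-o_i\|_i\le8\mu R\sum_{i\ge0}2^{-i/2}\le28\mu R .
\]
Moreover, $\xi=\mu_J(a_J-\tilde u)-\cA^*\tilde x+\zeta$, where
\[
\zeta=\cH(\bar u-\tilde u)+\nabla F_{\mu_J}(\tilde u)-\nabla F_{\mu_J}(\bar u).
\]
The convex function $F_{\mu_J}$ is majorized by the operator $\cH$. Its gradient is therefore $1$-Lipschitz from $\|\cdot\|_{\cH}$ to $\|\cdot\|_{\cH^{-1}}$, and $\|\zeta\|_{\cH^{-1}}\le4\rho_J$. For $e\in\bL$, Proposition~\ref{prop:tail} with $n=1$ gives $\|e\|_{\cH}\le6\|e\|_J=6\sqrt{\mu_J}\|e\|$. Hence $\|\Pi\zeta\|\le24\sqrt{\mu_J}\rho_J\le24\mu R$. Since $\Pi\cA^*=0$, we conclude that $\|\eta\|\le\|T_J(\tilde u)\|+\|\Pi\zeta\|\le52\mu R$.
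\end{proof}

The bound \eqref{old} needs neither a radius nor a horizon. The same is true of the following rates, in which $\|\cdot\|_s$ is the $\ell_s$ norm.

\begin{corollary}\label{cor:any}
Suppose that Assumption~\ref{ass} holds and $n=\#\{j:\kappa_j>0\}\ge1$. There is a single method, independent of $R_0$ and $k$, whose output $w^k$ after $k\ge2$ ADMM steps satisfies, for all $s,t\in[1,\infty]$,
\[
\dist(0,\cR(w^k))\le CR_0\min\Bigl\{\frac{\|\alpha\|_s}{k^{1+1/s}}+\frac{\|\lambda\|_t}{k^{2+1/t}},\ \ \kappa_12^{-k/(Cn)}\Bigr\}.
\]
\end{corollary}

\begin{proof}
The method works in stages and outputs the point with the smallest $\|\eta\|$ found so far. Let $\eps_l$ be this value after stage $l$; stop if it is zero. Stage $0$ performs only Steps~0 and~5, with $\mu=\kappa_1$. These steps do not use $R$, so we may analyze them with $R=R_0$. The last part of the preceding proof applies with the gap $18\delta_0$ in place of $2\delta_0$. It gives $\|T_0(\tilde u)\|\le7\kappa_1R_0$ and $\|\Pi\zeta\|\le72\kappa_1R_0$.

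For $l\ge1$, define $\nu_l$ by $1+\cK(\nu_l)=2^l$. Let $\gamma_0=\kappa_1$ and $\gamma_l=\sqrt{\gamma_{l-1}\nu_l}$. Stage $l$ runs Algorithm~\ref{alg} from $w^0$ with $\mu=2\nu_l$ and $R=\eps_{l-1}/(104\gamma_l)$, for at most $C_02^l$ steps. Every step is well defined even if $R<R_0$, because the loop condition gives $\cC$ an interior point. We claim that $\eps_l\le104\gamma_lR_0$. If $R<R_0$, this already holds for $\eps_{l-1}$. Otherwise, Theorem~\ref{thm:upper} and induction give $\eps_l\le\eps_{l-1}\nu_l/\gamma_l\le104\gamma_lR_0$.

Let $b(h)=\|\alpha\|_sh^{-1-1/s}+\|\lambda\|_th^{-2-1/t}$ for $h>0$. Since $\kappa_j\le b(j)$,
\[
\textstyle\cK(b(h))\le3\sum_{j\le h}\log_2(h/j)\le5h .
\]
Thus $\nu_l\le b(2^l/10)$. As $b(h/2)\le8b(h)$, induction gives $\gamma_l\le8b(2^l/10)$. Also, $\cK(\nu)\le n\log^+(\kappa_1/\nu)$ implies $\gamma_l\le\kappa_12^{-(2^l-1)/(2n)}$. After $k$ steps, the last completed stage satisfies $2^l\ge k/(4C_0)$. Both bounds follow.
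\end{proof}

\begin{remark}\label{rem}
One may instead use the scalar penalty $\cQ_\mu=\mu^{-1}I$. The subproblems then have the form used in \cite{ZLZ}, with penalty $\theta/\mu$ and the possibly indefinite proximal operator $(\theta-1)\hS+\theta\mu I$. Theorem~\ref{thm:upper} and Corollary~\ref{cor:any} remain valid if $\alpha_j$ and $\lambda_j$ are replaced by the singular values of $A$ and the eigenvalues of $\hS$. Indeed, \eqref{graph} and \eqref{double} still hold. Proposition~\ref{prop:tail} follows because $\|e\|_{\cH_\mu}^2\le(\lambda_n+\mu+\alpha_n^2/\mu)\|e\|^2$ on a subspace of codimension at most $2(n-1)$.

The rates also pass to the fixed-point residual of the map $\mathbf T=(\mathcal M+\cR_{ns})^{-1}(\mathcal M-\mathcal F_{sm})$ of \cite{ZLZ}, where $\cR=\cR_{ns}+\mathcal F_{sm}$. The inclusion $\eta\in\cR(w)$ reads $w=(\mathcal M+\cR_{ns})^{-1}((\mathcal M-\mathcal F_{sm})w+\eta)$. Hence $\|w-\mathbf Tw\|\le L_J\|\eta\|$, where $L_J$ is the Lipschitz constant of the inverse from \cite[Proposition 2.3]{ZLZ}.
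\end{remark}

\section{Matching Lower Bounds}

Fix $A$, $B$, $\hS$, $R$, and $\eps$. A \emph{method} knows these data, $c$, and $w^0$. It is deterministic, may perform arbitrary computations, and may adaptively make the following queries.
\begin{itemize}
\item It obtains the value and gradient of $f$, or of $g$, at a chosen point.
\item For any chosen $Q\succ0$ and $b$, it obtains the minimizer of $p+\frac12\|\cdot\|_Q^2-\ip b\cdot$ and the value of $p$ there. The same query is available for $q$.
\end{itemize}
This model includes all penalties, proximal terms, relaxations, and restart rules for which the ADMM subproblems have positive definite Hessians. Let $N(\eps,R)$ be the least number of queries with which some method guarantees a KKT residual at most $\eps$ on all instances satisfying \eqref{maj} and $R_0\le R$. Fix such a method and write $N=N(\eps,R)$.

Our instances have $c=0$ and $w^0=0$, and they are built while the method runs. We call the minimizer returned by a query its \emph{answer}. A function is only ever raised, and never at one of its earlier answers. All earlier replies then remain correct for the final instance.

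\subsection{One coupling direction}

For $\alpha_d>0$, choose orthonormal vectors $\mathbf u_j=(\mathbf y_j,\mathbf z_j)\in\bL$ and orthonormal vectors $\mathbf x_j\in\mathbb X$ with $A\mathbf y_j=-B\mathbf z_j=\alpha_j\mathbf x_j$ for $j\le d$. In this subsection and the next, $f=g=0$ and
\[
p=\varphi_+\circ\xi_+,\qquad q=\varphi_-\circ\xi_-,\qquad\xi_+(y)=(\ip{\mathbf x_j}{Ay})_{j\le d},\qquad\xi_-(z)=-(\ip{\mathbf x_j}{Bz})_{j\le d}.
\]
We identify answers with their images under $\xi_\pm$. Note that $\|Ay+Bz\|\ge\|\xi_+(y)-\xi_-(z)\|$. For $v\in\mathbb R^d$, the feasible point $u(v)=\sum_jv_j\mathbf u_j/\alpha_j$ has $\xi_+=\xi_-=v$.

\begin{proposition}\label{prop:one}
We have $\log^+(\alpha_1R/\eps)\le4N+2$.
\end{proposition}

\begin{proof}
Assume $\alpha_1>0$ and take $d=1$. Put $\sigma_k=16^{-k}R/2$ and $\tau_k=\alpha_1\sigma_k$. After $k$ queries to $p$ or $q$, we maintain numbers $v_k,x_k,b_\pm$ such that the functions
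\[
\hat\varphi_\pm(t)=\bigl(\varphi_\pm(v_k+\tau_kt)\mp x_k\tau_kt-b_\pm\bigr)/(\sigma_k\tau_k)
\]
are nonpositive on $[-1,1]$ and are at least $1+|t|$ at their own earlier answers. Initially $\varphi_\pm=0$, and all the numbers are zero.

Suppose $p$ is queried; the other case is symmetric. Let $h(t)=t^2/2$ for $|t|\le1$ and $h(t)=|t|-1/2$ otherwise. Replace $\hat\varphi_+$ by $\max\{\hat\varphi_+,h\}$ and answer the query. All earlier answers lie outside $[-1,1]$. Hence some $t_0\in\{\pm\frac12\}$ is at distance at least $\frac12$ from every answer. Define
\[
\chi_+(t)=\hat\varphi_+(t)-h(t_0)-t_0(t-t_0)-\tfrac1{32},\qquad\chi_-(t)=\hat\varphi_-(t)+t_0(t-t_0)-\tfrac1{32}.
\]
Both functions are nonpositive for $|t-t_0|\le\frac1{16}$. At their answers, convexity of $h$ and the invariant for $\hat\varphi_-$ give
\[
\chi_\pm(t)\ge\tfrac14|t-t_0|-\tfrac1{32}\ge\tfrac1{256}(1+16|t-t_0|).
\]
So the invariant holds for the functions $256\chi_\pm(t_0+t/16)$, with $v_{k+1}=v_k+t_0\tau_k$ and $x_{k+1}=x_k+t_0\sigma_k$.

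Suppose the method stops after $k\le N$ such queries. Let $t_+$ and $t_-$ be the current coordinates of its outputs $y$ and $z$. Choose $t_0\in\{\pm\frac12\}$ with $|t_+-t_0|\ge\frac12$, and replace both $\hat\varphi_\pm$ by $\max\{\hat\varphi_\pm,|t-t_0|\}$. Both are now minimized at $t_0$, with value zero. Thus $(u(v_k+t_0\tau_k),-x_k\mathbf x_1)$ is a KKT point, and its norm is at most $R$.

If $|t_+-t_-|\ge\frac12$, then $\|Ay+Bz\|\ge\tau_k/2$. Otherwise $t_+$ and $t_-$ lie on the same side of $t_0$. Subgradients of $\varphi_+$ and $\varphi_-$ at the outputs then have a sum of modulus at least $2\sigma_k$. Pairing the stationarity residual with $\mathbf u_1$ shows that its norm is at least $2\alpha_1\sigma_k$. In both cases $\eps\ge16^{-N}\alpha_1R/4$.
\end{proof}

\subsection{Many coupling directions}

A \emph{weight} is a compactly supported log-concave function with positive integral, which we call its mass. Its centroid and covariance are those of the normalized density. In \emph{isotropic coordinates}, they equal $0$ and $I$. We use two known facts. Marginals of log-concave densities are log-concave, and an isotropic log-concave density on $\mathbb R^k$ is at least $2^{-8k}$ on $\frac19\mathbf B$ \cite[Theorems 5.1 and 5.14]{LV}.

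\begin{lemma}\label{lem:move}
There is an absolute constant $C_2\ge1$ with the following property. Let $\rho$ be a weight in isotropic coordinates. Let $\mathcal S$ be a closed convex set that is invariant under translation by a subspace of codimension at most $4$. Suppose that $s_0+\gamma\mathbf B\subseteq\mathcal S\cap\frac19\mathbf B$ with $\gamma>0$, and put $K_\gamma=C_2\gamma^{-5}$. Then some weight $\rho'\le\rho\,1_{\mathcal S}$ has centroid $s_0$, mass at least $K_\gamma^{-1}\int\rho$, and covariance at most $K_\gamma I$.
\end{lemma}

\begin{proof}
Intersect $\mathcal S$ with any half-space whose boundary contains $s_0$. The result is a cylinder over a set of dimension at most $5$, and that set contains a half-ball of radius $\gamma$ inside $\frac19\mathbf B$. By the two facts, the cylinder carries a fraction at least $2/K_\gamma$ of the mass, for a suitable $C_2$. Hence
\[
\vartheta\mapsto\int_{\mathcal S}\ln\bigl(1+\exp\ip\vartheta{s-s_0}\bigr)\rho(s)\,ds
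\]
is coercive. Its gradient vanishes at a minimizer $\vartheta$. This says that the log-concave function
\[
\rho'(s)=\frac{\rho(s)1_{\mathcal S}(s)}{1+\exp(-\ip\vartheta{s-s_0})}
\]
has centroid $s_0$. On a half-space through $s_0$ we have $\rho'\ge\rho1_{\mathcal S}/2$, which gives the mass bound. The covariance bound follows from $\int ss^*\rho'\preceq\int ss^*\rho$.
\end{proof}

Taking $\mathcal S$ to be the whole space shows that the support of $\rho$ contains $\frac19\mathbf B$. The lemma allows the adversary to reveal only a bounded amount of information per query.

\begin{proposition}\label{prop:many}
For an absolute constant $C_3$ and $\mu=C_3\eps/R$, we have $\sum_j\log^+(\alpha_j/(j\mu))\le C(1+N)$.
\end{proposition}

\begin{proof}
Fix the absolute constants
\[
\gamma_1=\frac1{9K_{1/9}^{1/2}},\quad\beta=\frac1{4(K_{1/9}K_{\gamma_1})^{1/2}},\quad\gamma=10^{-4}\beta,\quad C_4=\frac{30}{\gamma\beta},\quad C_3=15C_4 .
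\]
Let $d=\#\{j:\alpha_j>j\mu\}$, and assume $d\ge1$. Put $\tau_j=\alpha_jR/\sqrt d$ and $\delta=\eps\sqrt d$. The functions $\varphi_\pm$ are indicators of polyhedra $\cC_\pm$, both initially equal to $\mathbb R^d$. We maintain two weights, each bounded by $1$.
\begin{itemize}
\item The weight $\rho$ is supported on points of $\cC_+\cap\cC_-\cap\prod_j[-\tau_j,\tau_j]$.
\item The weight $\nu$ is supported on affine functions $h$ with $(\nabla h,h(0))\in[-1,1]^d\times[-\tau_1,\tau_1]$ such that $h\ge\delta$ at all answers of $p$ and $h\le-\delta$ at all answers of $q$.
\end{itemize}
We also require that the centroids satisfy $\bar h(\bar v)=0$. Initially, the weights are the characteristic functions of the two boxes. In isotropic coordinates $s$ for $\rho$ and $t$ for $\nu$, the requirement means that
\[
h(v)=\ip as+\ip bt+\ip{Ms}t
\]
for some $a,b,M$. Let $\Delta=\max\{\|a\|,\|b\|,\|M\|\}$; initially $\Delta\le\tau_1$. Let $\sigma$ be the fourth singular value of $M$, with $\sigma=0$ if $d<4$. As long as $\Delta\ge C_4\delta$, we make one of two moves.

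\emph{Shrinking move: $\sigma<\beta\Delta$.} Let $E$ be the orthogonal projector onto the span of $a$ and the leading $\min\{3,d\}$ right singular vectors of $M$. Apply Lemma~\ref{lem:move} with $s_0=0$ to $\rho$ and $\{\|Es\|\le\gamma_1\}$, and to $\nu$ and $\{|\ip bt|\le\|b\|/9\}$. The centroids do not change. The new values of $\|a\|$ and $\|b\|$ are standard deviations of $\ip as$ and $\ip bt$, so they are at most $\Delta/9$. Writing $M=ME+M(I-E)$, we see that the new value of $\|M\|$ is at most
\[
K_{1/9}^{1/2}\bigl(\gamma_1\Delta+K_{\gamma_1}^{1/2}\sigma\bigr)\le\Delta/2 .
\]
Thus this move at least halves $\Delta$.

\emph{Answering move: $\sigma\ge\beta\Delta$.} Suppose the next subproblem query concerns $p$; for $q$, replace $h$ by $-h$. Choose $t_0\perp b$ with $\|t_0\|=1/30$ and $\|M^*t_0\|\ge\sigma/30$. Choose its sign so that $a_0=a+M^*t_0$ satisfies $\sigma/30\le\|a_0\|\le2\Delta$. The function $\hat h$ with coordinates $t_0$ lies in the support of $\nu$, and $\hat h(v)=\ip{a_0}s$. Intersect $\cC_+$ with $\{\hat h\ge\delta\}$. This keeps all earlier answers of $p$. Since $\gamma\|a_0\|\ge\delta$, it also keeps the point $s=2\gamma a_0/\|a_0\|$ of the support of $\rho$. Now answer the query, and call the answer $\hat v$. The set $\{h:h(\hat v)\ge\hat h(\hat v)\}$ has the form $\{\ip{b'}{t-t_0}\ge0\}$ for a unit vector $b'$.

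We next restore the condition on the centroids. Imposing three orthogonality conditions changes $M$ by an operator of rank at most three. So there are unit vectors $s_1\perp a_0$ and $t_1\perp b,b'$ with $\ip{Ms_1}{t_1}\ge\sigma$. For $|\vartheta|\le1/30$, consider
\[
s'=2\gamma a_0/\|a_0\|+\vartheta s_1,\qquad t'=t_0+\gamma b'+t_1/30 .
\]
At these coordinates, $h(v)=\ip{a_0}{s'}+\gamma\ip b{b'}+\ip{Ms'}{t'-t_0}$. This differs from $\vartheta\ip{Ms_1}{t_1}/30$ by at most $6\gamma\Delta<\sigma/900$. It therefore vanishes for some $\vartheta$, which we fix. The balls of radius $\gamma$ about $s'$ and $t'$ lie in $\frac19\mathbf B$. They also lie in $\{\ip{a_0}s\ge\delta\}$ and $\{\ip{b'}{t-t_0}\ge0\}$, respectively. Apply Lemma~\ref{lem:move} to these half-spaces, with new centroids $s'$ and $t'$. All invariants are restored, and the new value of $\Delta$ is at most $2K_\gamma\Delta$.

Append to the method two queries that project its outputs $y$ and $z$ onto $\operatorname{dom}p$ and $\operatorname{dom}q$. Suppose that all queries get answered. Any $v$ in the final support of $\rho$ gives a KKT point $(u(v),0)$ of norm at most $R$. The outputs must therefore lie in the domains, so they equal the last two answers. Any $h$ in the support of $\nu$ then shows that $\|Ay+Bz\|\ge2\delta/\sqrt d=2\eps$, a contradiction.

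Hence $\Delta<C_4\delta$ occurs after at most $N+1$ answering moves. By the bounds on how $\Delta$ changes, the number of shrinking moves up to then is at most $C(1+N)+\log^+(\tau_1/\delta)$. Proposition~\ref{prop:one} bounds this by $C(1+N)$. Each move keeps a fixed fraction of both masses. The fractions $m_\rho$ and $m_\nu$ that remain thus satisfy $m_\rho m_\nu\ge2^{-C(1+N)}$.

Gaussians maximize entropy for a given covariance. Hence a density on $\mathbb R^d$ bounded by $1/V$ has covariance determinant at least $V^2(2\pi\mathrm e)^{-d}$. Apply this to $v$ with $V=m_\rho\prod_j2\tau_j$, and to $\nabla h$ with $V=m_\nu2^d$. The product of the two determinants is $\det(M^*M)$, so
\[
(C_4\delta)^d\ge\det(M^*M)^{1/2}\ge2^{-C(1+N)}\prod_{j\le d}\frac{\tau_j}5 .
\]
Since $d^d\le3^dd!$, we obtain $\prod_{j\le d}\alpha_j/(j\mu)\le\prod_{j\le d}\tau_j/(5C_4\delta)\le2^{C(1+N)}$.
\end{proof}

\subsection{The smooth terms}

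Let $\lambda_j^f$ and $\lambda_j^g$ be the decreasing eigenvalues of the forms $\|y\|_{\hS_f}^2$ and $\|z\|_{\hS_g}^2$ on $\bL$. We adapt the nested-box construction of Nemirovski and Yudin \cite{NY} and smooth it, as in \cite{GN}.

\begin{proposition}\label{prop:smooth}
For $\mu=2^{10}\eps/R$, we have $\sum_j\log^+(\lambda_j^f/(j^2\mu))\le11N$. The same holds for $\lambda_j^g$.
\end{proposition}

\begin{proof}
Let $d=\#\{j:\lambda_j^f>j^2\mu\}$, and assume $d\ge1$. Let $\mathbf u_j=(\mathbf y_j,\mathbf z_j)\in\bL$ be corresponding orthonormal eigenvectors. Put $\xi(y)=((\lambda_j^f)^{-1/2}\ip{\hS_f\mathbf y_j}y)_{j\le d}$, so that $\|\xi(y)\|\le\|y\|_{\hS_f}$. Take $p=q=g=0$ and
\[
f(y)=\min_{v\in\mathbb R^d}\bigl\{\varphi(v)+\tfrac12\|v-\xi(y)\|^2\bigr\},
\]
where $\varphi$ is finite and convex. Then \eqref{maj} holds. The reply to a query is determined by the minimizer $v$, which we call the answer, and by $\varphi(v)$.

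We proceed in rounds $l=l_0,\dots,1,0$. Round $l$ has the index set $\mathcal J_l=\{j\le d:\lambda_j^f\ge256^ld^2\mu\}$ and handles $|\mathcal J_l|$ queries. Here $l_0$ is the largest $l$ with $\mathcal J_l\ne\emptyset$. Put $\tau=16^lR\sqrt{d\mu}$ and $\sigma=\tau/(32d)$. At the start of the round there are $o\in\mathbb R^d$ and $L\in\mathbb R$ with
\begin{equation}\label{box}
\varphi\le L-\sigma\tau\ \text{ on }\{\|v-o\|_\infty\le\tau\},\qquad\varphi(v)\ge L+\sigma\|v-o\|_\infty\ \text{ at all earlier answers}.
\end{equation}
Initially $o=0$, $L=0$, and $\varphi\equiv-\sigma\tau$.

First replace $\varphi$ by its maximum with $L-\frac34\sigma\tau+\sigma\|v-o\|_\infty$. At query $k=0,1,\dots$ of the round, consider the candidates $L-4k\sigma^2\pm\sigma(v_j-o_j)$, where $j\in\mathcal J_l$ has not yet been used in this round. Let $v^+$ be the answer that would result from taking the maximum of $\varphi$ and all candidates. Let $h_k$ be a candidate that is largest at $v^+$. Replace $\varphi$ by $\max\{\varphi,h_k\}$ only, and mark the index of $h_k$ as used.

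In the optimality condition for $v^+$, replace the slopes of the active candidates by $\nabla h_k$. This shows that $v^+$ is the proximal point of the new $\varphi$ at an argument within $2\sigma$ of the query. By nonexpansiveness, the true answer $v$ satisfies $\|v-v^+\|\le2\sigma$. Hence $h_{k'}(v)\le h_k(v)$ for $k'>k$, so later changes in the round preserve this answer. Answers from earlier rounds are preserved by \eqref{box}. Also $h_k(v)\ge L-4d\sigma^2=L-\sigma\tau/8$.

At the end of the round, let $o'=o-\frac{3\tau}{8\sigma}\sum_k\nabla h_k$ and $L'=L-\sigma\tau/4$. On $\{\|v-o'\|_\infty\le\tau/16\}$ we have $\varphi\le L-\frac5{16}\sigma\tau$. At every answer,
\[
\varphi(v)\ge L+\sigma\max\bigl\{-\tfrac18\tau,\ \|v-o\|_\infty-\tfrac34\tau\bigr\}\ge L'+\tfrac\sigma{16}\|v-o'\|_\infty ,
\]
as one sees by averaging the two terms with weights $\frac{15}{16}$ and $\frac1{16}$. Thus \eqref{box} holds for $l-1$, with $o'$ and $L'$.

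After round $0$, use the parameters for $l=-1$ and replace $\varphi$ by $\max\{\varphi,L+\sigma\|v-o\|_\infty\}$. Its minimizer $o$ satisfies $|o_j|\le R(\lambda_j^f/d)^{1/2}$. Hence $(\sum_jo_j(\lambda_j^f)^{-1/2}\mathbf u_j,0)$ is a KKT point of norm at most $R$. By \eqref{box}, no answer equals $o$. Every subgradient of $\varphi$ at an answer therefore has $\ell_1$ norm at least $\sigma=R\sqrt{d\mu}/(512d)$. At each queried $y$, for all $z$ and $x$, the KKT residual is at least
\[
\|\Pi(\nabla f(y),0)\|\ge(\lambda_d^f/d)^{1/2}\sigma\ge\mu R/512=2\eps .
\]
If $N<\sum_l|\mathcal J_l|$, we could use the output for the remaining queries and reach a contradiction. Thus $N\ge\sum_l|\mathcal J_l|\ge\max\{d,\frac18\sum_{j\le d}\log_2(\lambda_j^f/(d^2\mu))\}$. The claim follows from $\sum_{j\le d}\log_2(d^2/j^2)\le3d$. The proof for $g$ is symmetric.
\end{proof}

\subsection{The optimal complexity}

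The lower bounds combine with Theorem~\ref{thm:upper} to give the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $A$, $B$, $\hS_f$, $\hS_g$, and all $\eps,R>0$,
\[
C^{-1}\bigl(1+\cK(\eps/R)\bigr)\ \le\ 1+N(\eps,R)\ \le\ C\bigl(1+\cK(\eps/R)\bigr).
\]
Algorithm~\ref{alg} with $\mu=\eps/(52R)$ attains the upper bound.
\end{theorem}

\begin{proof}
Let $\mu>0$ and $d=d(\mu/2)$. Since $j\kappa_j$ is nonincreasing, $\kappa_j\ge2\mu$ for $j\le d/4$. Hence $d\le4\cK(\mu)+3$, and
\[
\cK(\mu/2)\le\cK(\mu)+d\le5\cK(\mu)+3 .
\]
Changing $\mu$ by an absolute factor therefore changes $1+\cK(\mu)$ by at most an absolute factor. An ADMM step uses four queries, and Step~5 uses two more. The upper bound thus follows from Theorem~\ref{thm:upper}.

Weyl's inequality gives $\lambda_j\le\lambda_{\lceil j/2\rceil}^f+\lambda_{\lceil j/2\rceil}^g$. Consequently,
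\[
\cK(3\mu)\le\sum_j\log^+\frac{\alpha_j}{j\mu}+2\sum_j\log^+\frac{\lambda_j^f}{j^2\mu}+2\sum_j\log^+\frac{\lambda_j^g}{j^2\mu}.
\]
For $\mu=\max\{C_3,2^{10}\}\eps/R$, Propositions~\ref{prop:many} and~\ref{prop:smooth} bound the right side by $C(1+N)$.
\end{proof}

\section{Conclusion}

The KKT complexity of \eqref{model} is determined, up to absolute constants, by the parallel sum of $AA^*$ and $BB^*$ and by the curvature bound on the feasible directions. The order $1/k$ is optimal while about $k$ of the numbers $\alpha_j$ are comparable to the largest one and the coupling term dominates. Decay of the spectra gives faster polynomial rates, and finite rank gives a linear rate without an error bound.

These are oracle-complexity results. The constants are large and have not been optimized, the auxiliary convex programs are assumed to be solved exactly, and we report no numerical experiments. It remains open whether a center as cheap as Halpern averaging can attain the same bound, and whether the lower bound extends to randomized methods.

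\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, arXiv:2010.02282.
\end{thebibliography}

\end{document}
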